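# Kolmogorov's law as the worst case for CUSUM statistics in a Hilbert space, with application to change point analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the CUSUM statistic of Hilbert space-valued observations, divided by the root of their total sum of squares. Beyond an absolute threshold, its tail is bounded by the tail of Kolmogorov's distribution, for every sample size, every Hilbert space and every exchangeable law. The bound has no prefactor and cannot be improved. For real data, the bootstrap distribution satisfies the opposite inequality asymptotically. Hence the bootstrap CUSUM test keeps small levels, up to a factor tending to one, uniformly over all distributions, including those for which the bootstrap is inconsistent. Both results apply to absolutely regular time series without moment conditions.

## 1 Introduction and main results

### 1.1 Introduction

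For observations $Y_1,\dots,Y_k$ in a separable Hilbert space $H$, let
$$
C_k=\max_{m\le k}\Big\|\sum_{j=1}^mY_j-\frac mk\sum_{j=1}^kY_j\Big\|,\qquad V_k=\sum_{j=1}^k\|Y_j-\bar Y\|^2,\qquad T_k=\frac{C_k}{\sqrt{V_k}},
$$
with $T_k=0$ if $V_k=0$. For i.i.d. real data with finite positive variance, $P(T_k\ge x)$ converges to Kolmogorov's tail function
$$
K(x)=2\sum_{j\ge1}(-1)^{j-1}e^{-2j^2x^2}.
$$
For functional data, the limit involves an unknown covariance operator. Sharipov, Tewes and Wendler (2016) therefore calibrated $C_k$ by a sequential block bootstrap, assuming $4+\delta$ moments. Later proposals include simulation from the estimated limit (Aue, Rice and Sönmez 2018) and a sieve bootstrap (Paparoditis, Wegner and Wendler 2024). All of these rest on a functional central limit theorem.

Without a finite variance, even the scalar theory breaks down. The bootstrap is inconsistent (Athreya 1987), and the permutation distribution of the CUSUM statistic has a random limit (Aue, Berkes and Horváth 2008), although the permutation test itself stays valid (Cavaliere and Georgiev 2020). A common response is to change the statistic, by trimming (Berkes, Horváth and Schauer 2011) or by using spatial signs (Wegner and Wendler 2022).

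We ask how large the null tail of $T_k$ can be if nothing is assumed about the covariance operator, the moments or the sample size. The answer is that, for all large $x$, the worst case is exactly $K(x)$. We then use this to show that the inconsistent bootstrap still controls small levels.

The closest earlier results concern empirical distribution functions. Massart (1990) obtained the bound $2e^{-2x^2}$ in the inequality of Dvoretzky, Kiefer and Wolfowitz (1956), and Reeve (2024) gave a martingale proof. For two-valued data, $T_k$ is the two-sample Kolmogorov–Smirnov statistic. Wei and Dudley (2012) and Greene and Wellner (2016) proved bounds of Massart's type for equal sample sizes and stated conjectures for unequal ones. For general real weights, Marcus and Zinn (1984) have an inequality with a smaller exponent. Székely and Bakirov (2003) showed that rank one is extremal in the tail of a single Gaussian quadratic form.

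Our proof uses product martingales like those of Reeve, and the combination of a change of measure with Wald identities from sequential analysis (Siegmund 1985). Since no constant may be lost, we need an expansion to second order that is uniform in the data.

Sections 1.2 and 1.3 state the upper bound and the reverse bound for the bootstrap. Section 2 turns them into change point tests. All proofs are in the appendix.

### 1.2 An extremal property of Kolmogorov's distribution

Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$, and put $I_i(t)=1_{\{U_i\le t\}}$. For a finite family $a=(a_i)$ in a Hilbert space, write
$$
Z_a(t)=\sum_ia_i\,(I_i(t)-t),\qquad |a|^2=\sum_i\|a_i\|^2 .
$$

**Theorem 1.1.** *There is an absolute constant $x_0$ such that the following holds for all $x\ge x_0$.*

*(i) For every Hilbert space and every finite family $a$ with $|a|=1$,*
$$
P\Big(\sup_{t\in[0,1]}\|Z_a(t)\|\ge x\Big)\le K(x).
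$$

*(ii) If the supremum is taken over all $k$, all $H$ and all exchangeable laws of $(Y_1,\dots,Y_k)$, then*
$$
\sup P(T_k\ge x)=K(x).
$$

Some threshold is necessary. If three ones and three minus ones are put in random order, then $P(T_6\ge\sqrt{3/2})=1/10>2e^{-3}>K(\sqrt{3/2})$. Our proof gives no numerical value for $x_0$, so we do not know whether the theorem covers the 5% level. The following weaker bound is explicit.

**Proposition 1.2.** *For every $x>0$, the probabilities in Theorem 1.1 are at most $8\sqrt{2x^2+4}\;e^{-2x^2}$.*

This gives the universal critical values $1.77$ at 5% and $2.00$ at 1%. Kolmogorov's values are $1.36$ and $1.63$.

### 1.3 A reverse inequality for the sequential bootstrap

Draw $Y_1^*,\dots,Y_k^*$ with replacement from the data, and compute $C_k^*$ from them as $C_k$ is computed from the $Y_j$. Let $P^*$ be the probability given the data.

**Theorem 1.3.** *Let $H=\mathbb R$. For every $\varepsilon>0$ there is an $x_\varepsilon$ with the following property. If $x\ge x_\varepsilon$ and $k\ge k_0(x,\varepsilon)$, then every data set with $V_k>0$ satisfies*
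$$
P^*\big(C_k^*>x\sqrt{V_k}\big)\ge(1-\varepsilon)K(x).
$$

So, in the tail, Kolmogorov's law lies between sampling without replacement and sampling with replacement.

## 2 Application to change point tests

### 2.1 Change in the mean of $H$-valued data

Under the null hypothesis, let $X_1,\dots,X_n$ be a stretch of a stationary $H$-valued sequence with coefficients of absolute regularity $\beta(\cdot)$. Form $k=\lfloor n/(p+g)\rfloor$ blocks of length $p$, each followed by a gap of length $g$. Let $Y_j$ be the sum over the $j$th block. For independent data, take $p=1$ and $g=0$.

**Corollary 2.1.** *(i) For all $n,p,g$ and $x\ge x_0$,*
$$
P(T_k\ge x)\le K(x)+k\beta(g+1).
$$
*With the bound of Proposition 1.2 in place of $K(x)$, this holds for all $x>0$.*

*(ii) Suppose that $E\|X_1\|<\infty$, $k\to\infty$ and $k\beta(g+1)\to0$. If a fixed $\mu\ne0$ is added to all observations after time $\lfloor n\vartheta\rfloor$, where $0<\vartheta<1$, then $T_k\to\infty$ in probability.*

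This test needs no resampling and no estimate of eigenvalues. It is conservative if the variation of the data is spread over many directions.

Now let $q^*(\alpha)$ be the $(1-\alpha)$-quantile of $C_k^*$ under $P^*$. For $p=1$ and $g=0$, rejecting when $C_k>q^*(\alpha)$ is the test of Sharipov, Tewes and Wendler with block length one.

**Corollary 2.2.** *Let $H=\mathbb R$. For every $\varepsilon>0$ there is an $\alpha_\varepsilon>0$ such that, for $\alpha\le\alpha_\varepsilon$, $k\ge k_0(\alpha,\varepsilon)$ and every stationary sequence,*
$$
P\big(C_k>q^*(\alpha)\big)\le(1+\varepsilon)\alpha+k\beta(g+1).
$$

Neither $\alpha_\varepsilon$ nor $k_0$ depends on the distribution, which need not belong to any domain of attraction. We leave open whether this corollary extends to general $H$.

### 2.2 Change in the marginal distribution

For $\mathbb R^d$-valued data, Sharipov, Tewes and Wendler regard the indicators $1_{\{X_i\le\cdot\}}$ as elements of a weighted $L^2$ space. Then $T_k^2$ is a studentized Cramér–von Mises change point statistic. Corollary 2.1 provides critical values that do not depend on $d$, on the weight function or on the marginal law.

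**Remark 2.3.** Take $m$ weights equal to $1/m$ and $n$ weights equal to $-1/n$, and normalize them. Theorem 1.1(i) shows that the asymptotic p-value of the two-sample Kolmogorov–Smirnov test is conservative for all $m,n$ once it is below $K(x_0)$. Wei and Dudley (2012) observed such behaviour numerically for a range of sample sizes.

## A Preliminary results

The letters $c,C$ denote positive constants that may change from line to line. The process $Z_w(t)/(1-t)$ is a martingale, and replacing $U_i$ by $1-U_i$ reverses the time and the sign of $Z_w$.

Let $\Lambda_t(v)=\log Ee^{v(I_1(t)-t)}$. With $t=e^\eta/(1+e^\eta)$ and the logistic density $\lambda(\eta)=t(1-t)$, Taylor's formula gives
$$
\Lambda_t(v)=v^2\int_0^1(1-r)\,\lambda(\eta+rv)\,dr.\tag{A.1}
$$
For real $w_i$ and independent $U_i$ with arbitrary laws, symmetrization and Doob's inequality give
$$
E\sup_t\Big|\sum_iw_i\big(I_i(t)-EI_i(t)\big)\Big|\le4|w|.\tag{A.2}
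$$

**Lemma A.1.** *Let $d(t)=\operatorname{artanh}(1-2t)/(1-2t)$, with $d(1/2)=1$. Then*

1. $\Lambda_t(v)\le v^2/(8d(t))$;
2. $\Lambda_t(v)\le v^2/8-c\min(v^4,v^2)$;
3. $E\cosh(\theta\|Z_w(t)\|)\le E\cosh\big(\theta\sum_i\|w_i\|(I_i(t)-t)\big)$.

*Proof.* Part 1 is the inequality of Kearns and Saul (1998); see Berend and Kontorovich (2013) for a proof.

For part 2, use (A.1) and $\lambda(\eta)\le1/4-c\min(\eta^2,1)$. The set of $r\in[0,1/2]$ with $|\eta+rv|\ge|v|/8$ has measure at least $1/4$.

For part 3, assume $t\le1/2$ by symmetry. Then all moments of $I_i(t)-t$ are nonnegative. Expand each even power of $\|Z_w(t)\|$ and bound $|\langle w_i,w_j\rangle|$ by $\|w_i\|\|w_j\|$. ∎

**Lemma A.2.** *Let $y\ge2$.*

*(i) If $|w|\le1$ and $0<t_0\le1/2$, then*
$$
P\Big(\sup_{\min(t,1-t)\le t_0}\|Z_w(t)\|\ge y\Big)\le8y^2e^{-2d(t_0)(y^2-2)}.
$$

*(ii) If $|w|\le1$, then*
$$
P(\sup\|Z_w\|\ge y)\le Cy^2\exp\Big(-2y^2-c\sum_i\min\big(\|yw_i\|^4,\|yw_i\|^2\big)\Big).
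$$

*(iii) If $|w|^2\le2$ and $\sum_iw_i\otimes w_i$ has operator norm at most $1$, then $P(\sup\|Z_w\|\ge y)\le Cy^4e^{-2y^2}$.*

*Proof.* Cut $[0,t_0]$ into $\lceil y^2\rceil$ equal intervals $[t_1,t_2]$. Each satisfies $(1-t_2)/(1-t_1)\ge1-y^{-2}$. Apply Doob's inequality on each interval, and then reverse time. For every positive increasing convex $\Phi$, the probability in (i) is thus at most
$$
4y^2\sup_{t\le t_0}E\Phi(\|Z_w(t)\|)\big/\Phi(y-1/y).
$$
Parts (i) and (ii) follow from Lemma A.1 with $\Phi(r)=\cosh\theta r$, taking $\theta=4yd(t_0)$ and $\theta=4y$, respectively.

For (iii), take $\Phi(r)=e^{\mu r^2}$ with $\mu=2(1-y^{-2})$. We linearize with an independent standard Gaussian vector $\zeta$ in the span of the $w_i$, as in Hsu, Kakade and Zhang (2012). If $\lambda_j\le1$ are the eigenvalues of $\sum w_i\otimes w_i$, then
$$
Ee^{\mu\|Z_w(t)\|^2}=Ee^{\sqrt{2\mu}\langle\zeta,Z_w(t)\rangle}\le\prod_j(1-\mu\lambda_j/2)^{-1/2}\le(1-\mu/2)^{-|w|^2/2}\le y^2 .
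$$
Finally, $\Phi(y-1/y)\ge e^{2y^2-6}$. ∎

The next lemma concerns a sequence $x\to\infty$ and real families $b$ depending on $x$. We write $x^{o(1)}$ for any quantity whose absolute value has such a bound. Put $v_i=4xb_i$ and assume
$$
|b|=1,\qquad\max_i|v_i|=o(\log x),\qquad\sum_iv_i^4=x^{o(1)}.\tag{A.3}
$$
Let $f_i=e^{v_i}-1-v_i$ and $f'=f-\langle f,b\rangle b$. Then $|f|=x^{o(1)}$ and $\sum|v_i|^3\le x^{1+o(1)}$. Define
$$
\nu=\sum_iv_i^3,\qquad t_*=\frac12-\frac{\nu}{192x^2},\qquad h=\frac{t-t_*}{1-t},\qquad\mathcal J=\Big[\frac12-x^{-0.9},\frac12+x^{-0.9}\Big].
$$

**Lemma A.3.** *Assume (A.3).*

*(i) There is a positive martingale $L$ on $[0,\max\mathcal J]$ with $L(0)=1$ such that*
$$
\log L(t)=4x^2-\sum_i\Lambda_{t_*}(v_i)+4x(1+h)(Z_b(t)-x)+o(1),
$$
*uniformly over all $t\in\mathcal J$ and all outcomes with $|Z_b(t)-x|\le1$ and $|Z_{f'}(t)|\le x^{0.1}$.*

*(ii) $P(\sup|Z_b|\ge x)\ge(2-o(1))\,e^{-4x^2}\prod_i\cosh(v_i/2)$.*

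*Proof.* (i) The processes $J_i(t)=t_*+(1+h)(I_i(t)-t)$ are independent martingales. They equal $1$ if $I_i(t)=1$ and $-h$ otherwise. Put
$$
L(t)=\prod_i\frac{1+(e^{v_i}-1)J_i(t)}{1+(e^{v_i}-1)t_*}.
$$
This is positive, because $-h\in[0,1]$ for $t\le t_*$ and $h=O(x^{-0.9})$ on $\mathcal J$. We have
$$
\log L(t)=4x(1+h)Z_b(t)-\sum_i\Lambda_{t_*}(v_i)+\sum_i(1-I_i(t))\big[\log(1-h(e^{v_i}-1))+hv_i\big].
$$
On $\mathcal J$ the bracket is $-h(1+h)f_i+O(h^2|v_i|^3e^{3|v_i|})$. So the last sum is $-h(1+h)F+o(1)$, where
$$
F=\sum_i(1-I_i(t))f_i=(1-t)\sum_if_i-\langle f,b\rangle Z_b(t)-Z_{f'}(t).
$$
Now $\sum f_i=8x^2+\nu/6+x^{o(1)}$ and $x\langle f,b\rangle=\nu/8+x^{o(1)}$. By the choice of $t_*$,
$$
F=8x^2(1-t)-\frac\nu{24}+O(x^{0.2})=4x^2-8x^2(t-t_*)+O(x^{0.2})=4x^2(1-h)+O(x^{0.2}).
$$
Hence $(1+h)(4x^2-hF)=4x^2(1+h^3)+o(1)=4x^2+o(1)$, which proves (i).

(ii) Let $Q$ have density $L(\max\mathcal J)$. Under $Q$ the $U_i$ are independent, and on $[0,\max\mathcal J]$ they have the constant densities
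$$
\frac{e^{v_i}}{1+(e^{v_i}-1)t_*}=1+(1-t_*)v_i+O(v_i^2),
$$
which are at most $3$. By (A.2) and $f'\perp b$, with $Q$-probability tending to one we have $Z_b(t)=2xt+x^{o(1)}$ and $Z_{f'}(t)=x^{o(1)}$ throughout this interval. The expected number of $i$ with $|v_i|>x^{-1/8}$ and $U_i\in\mathcal J$ is at most $x^{-0.4+o(1)}$.

So, with $Q$-probability tending to one, the first time $\tau$ with $|Z_b(\tau)|\ge x$ lies in $\mathcal J$, and $0\le4x(Z_b(\tau)-x)\le x^{-1/8}$. Integrate $1/L(\tau)$ over the event that this holds and $|Z_{f'}(\tau)|\le x^{0.1}$. By (i), the $P$-probability of a first exit upwards is at least
$$
(1-o(1))\exp\Big(-4x^2+\sum_i\Lambda_{t_*}(v_i)\Big).
$$
Near $t=1/2$ we have $\partial_t\Lambda_t(v)=(1-2t)v^2/2+(1-6t+6t^2)v^3/6+O(v^4)$. Therefore
$$
\sum_i\Lambda_{t_*}(v_i)=\sum_i\Lambda_{1/2}(v_i)+8x^2(t_*-1/2)^2+o(1),
$$
and $\Lambda_{1/2}(v)=\log\cosh(v/2)$. The same argument for $-b$ bounds the probability of a first exit downwards. ∎

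The last lemma is analytic. Let
$$
\Omega_r=\{(s,z):s\ge0,\ |z|\le2x^2(1+s)+r\},\qquad\mathcal L=\partial_s+4x^2\partial_z+2x^2\partial_z^2,\qquad G=e^{-z/2-x^2(1+s)}.
$$
The letter $W$ stands for any function of the form $C(x(1+s))^CG$. Let $\mathcal C$ be the class of smooth functions on $\Omega_1$, indexed by $x$ alone, whose derivatives of every order $\ge0$ are each bounded by some $W$ for large $x$.

**Lemma A.4.** *For $f,\varphi\in\mathcal C$ there is a $\psi\in\mathcal C$ with $\mathcal L\psi=-\varphi$ on $\Omega_0$ and $\psi=f$ on the lines $|z|=2x^2(1+s)$. On $\Omega_0$, it is the expectation of $f$ at the exit point plus the integral of $\varphi$ up to the exit time, for the diffusion with generator $\mathcal L$.*

*Proof.* Define $\psi$ on $\Omega_0$ by this expectation. Since $\mathcal LG=-\frac52x^2G$, we have $\mathcal LW\le-W$ for large $x$. This gives $|\psi|\le W$.

In the time variable $x^2s$, the coefficients of the equation and the slopes of the two lines do not depend on $x$. Moreover, $W$ varies by a bounded factor on unit cylinders. The interior and boundary Schauder estimates (Lieberman 1996, Chapter IV) bound each derivative of $\psi$ by the supremum of $|\psi|$ and of finitely many derivatives of $f$ and $\varphi$ on such a cylinder. The cylinders extend forward in time, so the estimates hold up to $s=0$. Finally, extend $\psi$ across the two lines by the operator of Seeley (1964), localized to unit distance. ∎

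## B Proofs of the main results

### Proof of Theorem 1.1

Part (ii) follows from part (i). Condition on the data and take $a_i=(Y_i-\bar Y)/\sqrt{V_k}$. Since $\sum a_i=0$, the variable $\sup\|Z_a\|$ is $T_k$ computed from a random reordering of the data. By exchangeability, reordering does not change the law of $T_k$. Donsker's theorem shows that $K(x)$ is approached.

As $K$ is continuous, it suffices to prove (i) for the event $\{\sup\|Z_a\|>x\}$. Suppose that this fails along a sequence $x\to\infty$, with families $a$ depending on $x$. All limits below refer to this sequence.

**Step 1: Reduction to almost collinear, small weights.**

Let $\lambda_1$ be the largest eigenvalue of $\sum a_i\otimes a_i$, with unit eigenvector $\mathbf e$. Apply Lemma A.2(iii) to $a/\sqrt{\max(\lambda_1,1/2)}$. Since $K(x)\sim2e^{-2x^2}$, we get $\lambda_1=1-O(x^{-2}\log x)$.

Divide both $a$ and $x$ by $\sqrt{\lambda_1}$ and keep their names. Then $a_i=b_i\mathbf e+a_i^\perp$ with $a_i^\perp\perp\mathbf e$, and
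$$
|b|=1,\qquad\sum_ib_ia_i^\perp=0,\qquad\delta:=|a^\perp|^2=O(x^{-2}\log x).
$$
Because $-K'(x)/K(x)\sim4x$, our assumption becomes
$$
P(\sup\|Z_a\|>x)>K\big(x/\sqrt{1+\delta}\big)\ge K(x)\,e^{x^2\delta}.\tag{B.1}
$$
Lemma A.2(ii) now gives
$$
\Gamma:=\sum_i\min\big((xb_i)^4,(xb_i)^2\big)=O(\log x),
$$
so (A.3) holds. Put $\rho=x^2\delta+\Gamma>0$. Passing to a subsequence, we may assume that $\rho$ is bounded away from zero or that $\rho\to0$.

**Step 2: The case where $\rho$ is bounded away from zero.**

Write $Z_\perp=Z_{a^\perp}$. Consider the vectors $w_i=(b_i,\sqrt x\,a_i^\perp,f_i'/(2|f|))$. The operator $\sum w_i\otimes w_i$ is block diagonal. Its first block is $1$, and the rest has trace at most $x\delta+1/4\le1$. By Lemma A.2(iii), outside an event of probability $o(e^{-2x^2})$,
$$
Z_b(t)^2+x\|Z_\perp(t)\|^2+\frac{Z_{f'}(t)^2}{4|f|^2}\le x^2+\log^2x\qquad\text{for all }t.
$$
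Since $d(t)\ge1+(1-2t)^2/3$, Lemma A.2(i) shows that crossings at times outside $\mathcal J$ also have probability $o(e^{-2x^2})$.

Discard these two events. At any $t$ with $\|Z_a(t)\|>x$ and $Z_b(t)\ge0$, we then have
$$
t\in\mathcal J,\qquad|Z_{f'}(t)|\le x^{0.1},\qquad x-o(1/x)\le Z_b(t)\le x+1.
$$
Lemmas A.3(i) and A.1 give $\log L(t)\ge2x^2+c\Gamma-o(1)$. Apply the maximal inequality to $L$, and repeat the argument for $-b$. This yields
$$
P(\sup\|Z_a\|>x)\le2e^{-2x^2}\big(e^{-c\Gamma}+o(1)\big).
$$
Together with (B.1), it forces $\rho\to0$, a contradiction.

**Step 3: The case $\rho\to0$. Change of measure.**

Put $u_i=2xb_i$, $\gamma=\sum u_i^3$ and $q=\sum u_i^4$. Once $\Gamma<1$, we have
$$
\rho=x^2\delta+\frac q{16},\qquad\sum u_i^2=4x^2,\qquad\sum|u_i|^3\le2x\sqrt q,\qquad\max|u_i|\le q^{1/4}.
$$
Use the time $s=t/(1-t)$. The martingales $\xi_i(s)=(I_i(t)-t)/(1-t)$ take the values $1$ and $-s$, so
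$$
\xi_i^2=s+(1-s)\xi_i.\tag{B.2}
$$
Write $N_j=\sum u_i^j\xi_i$ and $N_\perp=\sum a_i^\perp\xi_i$, and let $s_1=\rho^{-1/100}$. By Lemma A.2(i) with $y=x/\sqrt2$, a crossing after $s_1$ has probability at most
$$
4x^2\rho^{(x^2-4)/200}=o(\rho e^{-2x^2}).
$$

Let $\tau$ be the first $s$ at which $\|Z_a\|\ge x$, truncated at $s_1$. Let $A$ be the event that $\|Z_a\|\ge x$ at $\tau$. Split $A$ into $A_+$ and $A_-$ by the sign of $N_1(\tau)$, assigning ties arbitrarily. From now on, processes without an argument are evaluated at $\tau$, except in time integrals and generator formulas. We put $\sigma=1-\tau$.

The overshoot $D=(|N_1|-2x^2(1+\tau))1_A$ satisfies
$$
-2\|N_\perp\|^2\le D\le(1+s_1)q^{1/4}=o(1).\tag{B.3}
$$
The lower bound follows from $\|Z_a\|\ge x$. The upper bound is a bound on the jumps of $N_1$.

The products $L_\pm(s)=\prod_i(1\pm u_i\xi_i(s))$ are positive martingales on $[0,s_1]$. Let $Q_\pm$ have density $L_\pm(s_1)$. For the rest of the proof, $E$ and $\|\cdot\|_m$ refer to $Q_+$, and bounds in $\|\cdot\|_m$ hold for every fixed $m$. Then
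$$
P(A_+)=e^{-2x^2}E[e^{R-D};A_+],\qquad R=N_1-2x^2\tau-\log L_+ .\tag{B.4}
$$
Expanding the logarithm and using (B.2) repeatedly, we get
$$
R=\frac\sigma2N_2-\frac{\tau\sigma\gamma+(1-\tau\sigma)N_3}3+\frac{\tau(1-\tau\sigma)q+\sigma(1+\tau^2)N_4}4+O(\rho^{6/5}).\tag{B.5}
$$

Put $\omega_\pm=E_{Q_\pm}[D^+;A_\pm]$ and $\omega=\omega_++\omega_-$. We use $\approx$ for equality up to
$$
\kappa(x)\gamma+o(\rho+\omega),
$$
where $\kappa(x)$ depends on $x$ but not on the weights. Replacing $b$ by $-b$ exchanges $A_+$ and $A_-$, preserves $\rho$, $q$ and $\omega$, and changes the sign of $\gamma$. The terms $\kappa(x)\gamma$ will therefore cancel at the end.

**Step 4: Moment bounds.**

Under $Q_+$, the variable $N_1(s)$ is a sum of independent terms bounded by $1$. It has mean $4x^2s$ and variance at most $8x^2s$. Bernstein's inequality gives $Q_+(\tau>s)\le e^{-cx^2s}$ for $s\ge2$, and $Q_+(A^c)\le e^{-cx^2s_1}$. In particular, $\|\tau\|_m=O(1)$.

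The processes $\chi_i=\xi_i/(1+u_i\xi_i)$ are independent $Q_+$-martingales starting at zero, with $|\chi_i(s)|\le2(1+s)$. Each has finite variation and at most one jump. The Burkholder–Davis–Gundy inequality therefore gives $\|\sum w_i\chi_i\|_m=O(|w|)$, also for vectors $w_i$. At a fixed time $s$, the same bound holds with a factor $1+s$. For $M_j=\sum u_i^j\chi_i$ we obtain
$$
\|M_1\|_m=O(x),\qquad\|M_j\|_m=O(q^{j/4})\quad(j\ge2).\tag{B.6}
$$

Checking both values of $\xi_i$ shows that $\xi_i=su_i+(1+u_i)(1-su_i)\chi_i$. Hence, at every time $s\le s_1$,
$$
N_j=s\sum_iu_i^{j+1}+M_j+(1-s)M_{j+1}-sM_{j+2}.\tag{B.7}
$$
Since $\sum u_ia_i^\perp=0$, the same identity gives
$$
N_\perp=\sum a_i^\perp(1+u_i)\chi_i-\tau\sum a_i^\perp u_i(1+u_i)\chi_i.
$$
So $\|D^-\|_m=O(\delta)=O(\rho/x^2)$ by (B.3).

It follows that $A^c\cup\{|D|>1\}$ has $Q_+$-probability $O((\rho/x^2)^m)$ for every $m$. We may ignore this event in the expectation of any variable bounded by a power of $x(1+\tau)$.

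We also record that
$$
E[|DY|;A_+]=o(\rho+\omega)\qquad\text{if }\|Y\|_m=O(\sqrt\rho)\text{ for all }m.\tag{B.8}
$$
Indeed, $D^+|Y|\le\rho^{1/4}D^++|Y|1_{\{|Y|>\rho^{1/4}\}}$, and $D^-$ has just been bounded.

**Step 5: Exits through the opposite boundary.**

Let $\pi$ be a polynomial of bounded degree whose coefficients depend only on $x$ and are $O(x^C)$. We claim that
$$
E[Y\pi(\tau,N_1);A_-]\approx0\quad\text{for }Y\in\{\gamma,N_2,N_3\},\qquad Q_+(A_+)\approx\tfrac12e^{2x^2}K(x).\tag{B.9}
$$

Evaluate $G$ and $W$ along the path $(s,N_1(s))$. For $s\le s_1$ we have $\log(L_-/L_+)\ge-2N_1-x^2(1+s)$, and so
$$
G^4\le e^{-3x^2(1+s)}L_-/L_+ .\tag{B.10}
$$
Here $L_-/L_+$ is the density process of $Q_-$ with respect to $Q_+$. Thus $\|W\|_4\le e^{-x^2(1+s)/2}$ at a fixed time $s$, and $\|W\|_4\le e^{-x^2/2}$ at $\tau$. Let $S=q+\gamma^2+N_2^2+N_3^2$. By Step 4,
$$
E[WS]+E\int_0^\tau WS\,ds+E[WD^-]+E[W;A^c]=o(\rho).\tag{B.11}
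$$
Moreover, $E[WD^+]=o(\omega)$. On $A_+$ this holds because $G\le e^{-2x^2(1+\tau)}$ when $D\ge0$. On $A_-$ we have $G\ge1$ when $D\ge0$, so $G\le G^4$, and (B.10) converts the expectation into one under $Q_-$.

Under $Q_+$, an index $i$ with $I_i=0$ jumps at rate $(1+u_i)/((1+s)(1-su_i))$. The process $\xi_i$ has slope $-1$ before its jump, and the jump has size $1+s$. Also, $(1-I_i)(1+s)=1-\xi_i$. Let $\mathcal G$ be the generator of the process $(s,\xi(s))$. For $\psi\in\mathcal C$, evaluated at $(s,N_1(s))$ with $s<\tau$, Taylor expansion gives
$$
\begin{aligned}
\mathcal G\psi&=\mathcal L\psi-N_2\big(\psi_z+\tfrac12\psi_{zz}\big)+(\gamma-N_3)\big(s\psi_z+\tfrac{1+s}2\psi_{zz}+\tfrac{1+s}6\psi_{zzz}\big)+O(WS),\\
\mathcal G(\gamma\psi)&=\gamma\mathcal L\psi+O(WS),\\
\mathcal G(N_3\psi)&=N_3\mathcal L\psi+O(WS),\\
\mathcal G(N_2\psi)&=N_2\mathcal L\psi+(\gamma-N_3)(\psi+\psi_z)+O(WS).
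\end{aligned}
$$

Given $f,\varphi\in\mathcal C$, take $\psi$ from Lemma A.4. On $A$ we have $|f-\psi|\le W|D|$. This follows from the mean value theorem if $|D|\le1$, and it is trivial otherwise. The factors $\gamma,N_2,N_3$ are bounded by $4x^2(1+\tau)$ and can be absorbed into $W$. So at time $\tau$ we may replace $f$ by $\psi$, at a cost of $o(\rho+\omega)$.

Dynkin's formula and (B.11) now give
$$
E\Big[Yf+\int_0^\tau Y\varphi\,ds\Big]\approx0\qquad\text{for all }f,\varphi\in\mathcal C.
$$
For $Y=\gamma$ and $Y=N_3$, this comes from the second and third generator formulas. For $Y=N_2$, it comes from the fourth formula and these two cases. The first formula then shows that $Ef\approx\psi(0,0)$ when $\varphi=0$.

Fix a smooth function $\iota$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Take $f(s,z)=\pi(s,z)\,\iota(z+2x^2(1+s))$, which lies in $\mathcal C$. On $A\cap\{|D|\le1\}$ it equals $\pi1_{A_-}$. This proves the first part of (B.9).

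For $\pi=1$ we get $Q_+(A_+)\approx1-\psi(0,0)$. This is the probability that the diffusion with generator $\mathcal L$ leaves $\Omega_0$ through the upper line. Its likelihood ratio to the driftless diffusion is $e^{z-2x^2s}$, which equals $e^{2x^2}$ on that line. By Doob's representation of the Brownian bridge, the driftless diffusion exits there with probability $K(x)/2$. This proves the second part of (B.9).

**Step 6: The first two moments of $R$.**

Inserting (B.7) into (B.5) gives
$$
R=\frac{(\sigma-\sigma^2)\gamma}6-\frac{\tau(1-\tau\sigma)q}{12}+\frac\sigma2M_2+\pi_3(\sigma)M_3+\pi_4(\sigma)M_4+O(\rho^{6/5}),\tag{B.12}
$$
where $\pi_3$ and $\pi_4$ are fixed polynomials of degrees at most $2$ and $3$. With $\Delta=N_1-2x^2(1+\tau)$, the case $j=1$ of (B.7) reads
$$
2x^2\sigma=M_1+\sigma M_2-\tau M_3-\Delta.\tag{B.13}
$$
On $A_+$ we have $\Delta=D$. On $A_-\cap\{|D|\le1\}$ we have $G\ge e^{-1/2}$, so this event has probability $O(e^{-3x^2})$ by (B.10). Hence $\|\Delta\|_m=o(1)$ and $\|\sigma\|_m=O(1/x)$.

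Let $Y=Y_0\,\sigma^j(M_1/x)^l$, with $Y_0\in\{\gamma/x,M_2,M_3\}$ and fixed $j,l\ge0$. Then $E[\Delta Y]\approx0$. On $A_+$ this is (B.8). On $A_-$, formula (B.7) expresses $\Delta Y$ as a sum of terms covered by (B.9), plus an error $O((x(1+\tau))^CS)$ covered by (B.11). Multiplying (B.13) by $Y/x$, we therefore obtain
$$
2x\,E[\sigma Y]\approx E[M_1Y]/x.\tag{B.14}
$$

Products of distinct $\chi_i$ are martingales, so they have mean zero at $\tau$. By (B.2),
$$
B_j:=\sum_iu_i^j\chi_i^2=\tau\sum_iu_i^j+\sigma M_j+O\Big((1+\tau)^3\sum_i|u_i|^{j+1}\Big).
$$
This gives the Wald identities
$$
\begin{aligned}
EM_1^2&=EB_2=4x^2(1-E\sigma)+O(x\sqrt\rho),\\
EM_1M_2&=EB_3=\gamma(1-E\sigma)+E\sigma M_3+O(\rho),\\
EM_1M_3&=EB_4=O(\rho),\\
EM_1^2M_3&=E\Big[B_2M_3+2B_4M_1-2\sum u_i^5\chi_i^3\Big]=-4x^2E\sigma M_3+O(x\rho).
\end{aligned}
$$
Applying (B.14) once or twice, we get successively
$$
\gamma E\sigma\approx\frac{\gamma EM_1}{2x^2}=0,\qquad\gamma E\sigma^2\approx\frac{\gamma EM_1^2}{4x^4}\approx0,\qquad E\sigma M_3\approx\frac{EM_1M_3}{2x^2}\approx0,
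$$
$$
E\sigma M_2\approx\frac{EM_1M_2}{2x^2}\approx0,\qquad E\sigma^2M_3\approx\frac{EM_1^2M_3}{4x^4}\approx0.
$$
In addition, $EM_3=EM_4=0$, and hence $E\pi_4(\sigma)M_4=O(q/x)$. So (B.12) gives $ER\approx-q/12$. By (B.5), (B.9) and (B.11), we also have $E[R;A_-]\approx0$. Therefore
$$
E[R;A_+]\approx-\frac q{12}.\tag{B.15}
$$

Formula (B.12) also shows that $\|R-\gamma\sigma/6\|_m=o(\sqrt\rho)$. By (B.13) and the first Wald identity, $E\sigma^2\sim x^{-2}$. Since $\gamma^2\le4x^2q$,
$$
\|R\|_m=O(\sqrt\rho),\qquad ER^2\le\frac q9+o(\rho).\tag{B.16}
$$

**Step 7: Conclusion.**

Put $R'=(R+D^-)1_{A_+}$. We first bound its exponential moments. Let $\Xi$ be the largest of the variables
$$
\sup_{s\le s_1}\Big\|\sum w_i\chi_i(s)\Big\|\Big/(s_1|w|),
$$
where $w$ runs through the nonzero families among the six that occur in $M_1,\dots,M_4$ and $N_\perp$. By Hoeffding's inequality in Hilbert space (Pinelis 1994) and Doob's inequality, $Ee^{c\Xi^2}\le C$.

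On $A_+$, formulas (B.3) and (B.13) give $|\sigma|\le Cs_1(1+\Xi^2)/x$. Then (B.12) gives $|R'|\le Cs_1^4\sqrt\rho\,(1+\Xi^2)$. As $s_1^4\sqrt\rho\to0$, we get $Ee^{2|R'|}=O(1)$. Hence $E|R'|^3e^{|R'|}=O(\rho^{3/2})$ by (B.16).

Since $D^+\le1$, on $A_+$ we have
$$
e^{R-D}=e^{R'-D^+}\le e^{R'}-\tfrac12(1+R')D^+ .
$$
Expand $e^{R'}$ to second order and use (B.4), (B.8), (B.9), (B.15) and (B.16). This yields
$$
P(A_+)\le\frac{K(x)}2+e^{-2x^2}\Big(\kappa(x)\gamma-\frac q{12}+\frac q{18}-\frac{\omega_+}2+o(\rho+\omega)\Big).
$$
Add the same bound for $-b$ and the probability of a crossing after $s_1$. The terms $\kappa(x)\gamma$ cancel, and $-\omega/2$ absorbs $o(\omega)$. Thus
$$
P(\sup\|Z_a\|>x)\le K(x)+e^{-2x^2}\Big(-\frac q{18}+o(\rho)\Big).
$$
By (B.1), the left side exceeds $K(x)+x^2\delta e^{-2x^2}$. So $x^2\delta+q/18=o(\rho)$, which is impossible because $\rho=x^2\delta+q/16>0$. ∎

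### Proof of Proposition 1.2

Let $|a|=1$, $Z=Z_a$, $\theta=4x$ and $y=2x^2$. Put
$$
\phi(r)=\sum_{m\ge1}\frac{(\theta r)^{2m}}{2m\,(2m)!},\qquad\text{so that}\qquad r\phi'(r)=\cosh\theta r-1.
$$
The process $Z(t)+\int_0^tZ(r)\,dr/(1-r)$ is a martingale, and $z\mapsto\phi(\|z\|)$ is convex. Hence
$$
\phi(\|Z(t)\|)+\int_0^t\big(\cosh(\theta\|Z(r)\|)-1\big)\frac{dr}{1-r}
$$
is a nonnegative submartingale. Doob's inequality, $Z(1)=0$ and time reversal give
$$
\phi(x)\,P(\sup\|Z\|\ge x)\le\frac12\int_0^1\big(E\cosh(\theta\|Z(t)\|)-1\big)\frac{dt}{t(1-t)}.
$$

Apply part 3 of Lemma A.1. By (A.1), each of the sums $\sum_i\Lambda_t(\pm\theta\|a_i\|)$ is an average of translates of the function $\eta\mapsto\theta^2\lambda(\eta)/2$. The measure $dt/(t(1-t))=d\eta$ is translation invariant. By Jensen's inequality, the right side above is therefore at most
$$
\frac12\int_0^1\big(e^{4yt(1-t)}-1\big)\frac{dt}{t(1-t)}=\sum_{m\ge1}\frac{y^m}{m\cdot m!}\,\frac{4^m}{\binom{2m}m}\le2\sum_{m\ge1}\frac{y^m}{m!\sqrt m}\le\frac{2e^y\sqrt{y+3}}y .
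$$
The last step uses the Cauchy–Schwarz inequality and $\frac1m\le\frac1{m+1}+\frac3{(m+1)(m+2)}$.

On the other hand,
$$
\phi(x)\ge\frac{\sinh2y}{2y}-1\ge\frac{e^{2y}}{4y}\big(1-(4y+1)e^{-2y}\big).
$$
For $y\ge3$ we have $2(4y+1)e^{-2y}\le1/(y+4)$, so the quotient of the two bounds is at most $8\sqrt{y+4}\,e^{-y}$. For $y<3$, this expression exceeds one. ∎

### Proof of Theorem 1.3

Standardize the data to $a_i=(Y_i-\bar Y)/\sqrt{V_k}$, and let $a_1^*,a_2^*,\dots$ be independent draws from them. Let $F_k$ be the empirical distribution function of $U_1,\dots,U_k$. Then $C_k^*/\sqrt{V_k}$ has the law of $\sup_t|\sum_{j\le k}a_j^*(I_j(t)-F_k(t))|$.

Replace $F_k(t)$ by $t$, and replace the number of draws by an independent Poisson variable with mean $k$. By (A.2), the supremum changes by at most $Ck^{-1/4}$ in $L^1$. In the resulting process $Z^\circ$, the weight $a_i$ occurs $n_i$ times, where the $n_i$ are independent Poisson variables with mean one.

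Since $K$ is continuous, it suffices to show that
$$
P(\sup|Z^\circ|\ge x)\ge(2-o(1))e^{-2x^2}\tag{B.17}
$$
along every sequence $x\to\infty$ and all families with $|a|=1$. Put $v_i=4xa_i$.

*Case 1: $\sum v_i^4\le\log^2x$.* Tilt the counts so that $n_i$ is Poisson with mean $m_i=\cosh(v_i/2)$. The density of this tilt is $\prod_im_i^{n_i}e^{1-m_i}$. Under the tilted law, Chebyshev's and Markov's inequalities show that, with probability tending to one,
$$
V^\circ:=\sum n_ia_i^2=1+x^{-2+o(1)},\qquad\sum n_iv_i^4=x^{o(1)}.
$$
For such counts, apply Lemma A.3(ii) at the level $x/\sqrt{V^\circ}$. It bounds the conditional probability in (B.17) from below by $(2-o(1))e^{\ell(1/V^\circ)}$, where
$$
\ell(r)=-4x^2r+\sum n_i\log\cosh(rv_i/2).
$$
Between $1$ and $1/V^\circ$ we have $\ell'(r)=4x^2(rV^\circ-1)+O(\sum n_iv_i^4)=x^{o(1)}$. So $\ell(1/V^\circ)=\ell(1)+o(1)$, and $e^{\ell(1)}=e^{-4x^2}\prod m_i^{n_i}$. Averaging over the counts gives the lower bound
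$$
(2-o(1))\exp\Big(-4x^2+\sum(m_i-1)\Big).
$$
As $\sum(m_i-1)\ge\sum v_i^2/8=2x^2$, this proves (B.17).

*Case 2: $\sum v_i^4>\log^2x$.* The variable $Z^\circ(1/2)$ is compound Poisson, with cumulant generating function
$$
\Psi(\theta)=\sum\big(\cosh(\theta a_i/2)-1\big)\ge\frac{\theta^2}8+\frac{\theta^4}{384}\sum a_i^4 .
$$
Choose $\theta$ with $\Psi'(\theta)=x$; then $0<\theta\le4x$. Treating $\theta\le2x$ and $\theta>2x$ separately, we get
$$
\theta x-\Psi(\theta)\le2x^2-c\log^2x .
$$

Let $\bar a=\max|a_i|$ and $\varsigma^2=\Psi''(\theta)\ge1/4$. From $(\theta\bar a/2)\sinh(\theta\bar a/2)\le\theta x\le4x^2$ we obtain $\theta\bar a=O(\log x)$, and hence $\varsigma\le x^C$. Also, $\bar a^2\ge\sum a_i^4\ge(4x)^{-4}$.

Furthermore, $\bar a/\varsigma\to0$. Otherwise, along a subsequence, $\varsigma\le C\bar a\le C$ and $\bar a\ge c$. The inequality $\varsigma^2\ge\bar a^2\cosh(\theta\bar a/2)/4$ would then make $\theta$ bounded, contradicting $x\le\theta\varsigma^2$.

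Under the exponential tilt by $\theta$, the variable $Z^\circ(1/2)$ is compound Poisson with mean $x$, variance $\varsigma^2$ and jumps bounded by $\bar a$. By infinite divisibility and the Berry–Esseen theorem, its distribution function is within $C\bar a/\varsigma$ of the corresponding normal one. For a large constant $C'$, the interval $[x,x+C'\bar a]$ therefore has tilted probability at least $\bar a/\varsigma\ge x^{-C}$. Undoing the tilt,
$$
P\big(Z^\circ(1/2)\ge x\big)\ge x^{-C}e^{-C'\theta\bar a}\,e^{-2x^2+c\log^2x}\ge2e^{-2x^2}
$$
for large $x$. ∎

### Proof of Corollaries 2.1 and 2.2

The law of $(Y_1,\dots,Y_k)$ is within total variation distance $(k-1)\beta(g+1)$ of the law of $k$ independent copies of $Y_1$ (Eberlein 1984). So Corollary 2.1(i) follows from Theorem 1.1 and Proposition 1.2.

For Corollary 2.1(ii), let $Y_j^0$ be the centred block sums before the shift is added. By the same coupling, we may take them to be independent. The variables $\|Y_j^0\|/p$ are uniformly integrable. Hence $\max_j\|Y_j^0\|=o_P(kp)$ and $\sum_j\|Y_j^0\|=O_P(kp)$, so that
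$$
\sqrt{V_k}\le o_P(kp)+p\sqrt k\,\|\mu\|=o_P(kp).
$$
The weak law of large numbers, applied at $m=\lfloor k\vartheta\rfloor$, gives $C_k\ge kp\,(\vartheta(1-\vartheta)\|\mu\|-o_P(1))$. Thus $T_k\to\infty$ in probability.

For Corollary 2.2, choose $x$ with $K(x)=(1+\varepsilon)\alpha$, and choose $\varepsilon'>0$ with $(1-\varepsilon')(1+\varepsilon)>1$. For small $\alpha$ we have $x\ge\max(x_0,x_{\varepsilon'})$. If $V_k=0$, the test does not reject. If $V_k>0$ and $k$ is large, Theorem 1.3 gives $P^*(C_k^*>x\sqrt{V_k})>\alpha$, so $q^*(\alpha)\ge x\sqrt{V_k}$. Rejection therefore implies $T_k\ge x$, and Corollary 2.1(i) completes the proof. ∎
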